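# Unbiased bounded perturbation with local $d_\chi$-privacy: the smallest report space

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yang, Tjuawinata and Lam proposed a bounded perturbation mechanism for K-means clustering under Euclidean $d_\chi$-privacy. It maps a record in $[0,1]^d$ to a report in $[-L,1+L]^d$, and it is biased for every finite margin $L$. In this paper, we determine how small the margin of an unbiased mechanism with privacy budget $\epsilon$ can be. We prove that $L\ge\max\{\sqrt{1/4+d/\epsilon^2}-1/2,\ 1/\epsilon\}$, and we give a simple mechanism that is within a factor $1.62$ of this bound for all $d$ and $\epsilon$. The factor tends to 1 if $\epsilon/d\to\infty$, and also if $d\to\infty$ and $\epsilon/d\to0$. For $\epsilon\ge\sqrt d$, the optimal margin is therefore of order $d/\epsilon^2+1/\epsilon$, whereas perturbing the coordinates independently requires $\sqrt d/\epsilon$. We further construct, for all $d$ and $\epsilon$, an unbiased mechanism whose margin and mean squared error are both optimal up to absolute constants. It also uses the fewest bits, up to a constant factor, that unbiased reports of this accuracy allow without shared randomness.**

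***Index Terms*—Differential privacy, $d_\chi$-privacy, bounded perturbation, unbiased estimation, lower bounds.**

## I. Introduction

Many data analysis tasks reduce to averaging the records of a group of users. The centroid update of K-means clustering is a typical example. When the server is not trusted, each user perturbs the record first. Averaging then reduces the variance of the perturbation but need not reduce its bias, so unbiased reports are desirable.

Under $d_\chi$-privacy [2], two records must be harder to distinguish the closer they are. Yang, Tjuawinata and Lam [1] applied this notion, with the Euclidean distance, to K-means clustering on $[0,1]^d$. They argued that reports should stay near the data domain, so that they can be interpreted and cheaply transmitted. Their bounded perturbation mechanism (BPM) reports a point of $[-L,1+L]^d$. They observed that it is biased and that the bias vanishes as $L\to\infty$. This leaves open how large the margin $L$ must be if there is to be no bias at all.

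Put $\sigma=\sqrt d/\epsilon$. Every unbiased mechanism has noise of standard deviation about $\sigma$ per coordinate or more, which suggests that the margin must be of order $\sigma$ too. This is correct when the coordinates are perturbed independently. It is false in general: for $\sqrt d\le\epsilon\le d$, the optimal margin is of the order of the *variance* $\sigma^2$. The gain is large when $\epsilon\gg\sqrt d$, which is also when a single unbiased report can be much more accurate than a constant guess.

The reason is that a small margin forces some outcomes to be rare and very sensitive to the input. Independent perturbation must pay for the event that all $d$ coordinates take such outcomes together. With suitably correlated coordinates, it suffices to pay the worst-case cost for one coordinate and the average cost for the others.

Our contributions are the following.

- We prove a lower bound on the margin of every unbiased mechanism. We match it within a factor $1.62$ by a $d$-bit round-and-flip mechanism (RFM). In high dimension the match is asymptotically exact unless $\epsilon$ is of order $d$ (Corollary 8).
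- We show that independent perturbation needs margin $\sqrt d/\epsilon$, and that BPM, rescaled to remove its bias, needs margin $\Omega(d\log d/\epsilon)$. For $\epsilon\ge d$, RFM improves on these by factors $\Omega(\sqrt d)$ and $\Omega(d\log d)$.
- We show that margin, error and bandwidth can be optimized together, up to absolute constants, for all $d$ and $\epsilon$ (Theorem 9). These constants are large, and we have not tried to reduce them.

Section II gives the definitions. Section III treats the smallest margin, and Section IV treats the three measures together. Section V reviews related work and Section VI concludes.

## II. Preliminaries

### A. Problem Definition

A user holds $\mathbf v\in\mathcal D=[0,1]^d$ and sends a report $\mathbf X=\mathcal M(\mathbf v)\in\mathbb R^d$. The mechanism is *unbiased* if $\mathbb E\mathbf X=\mathbf v$ for all $\mathbf v\in\mathcal D$. We measure it in three ways.

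- It has *margin* $L$ if all reports lie in $[-L,1+L]^d$.
- Its *error* is $\sup_{\mathbf v}\mathbb E\|\mathbf X-\mathbf v\|^2$, where $\|\cdot\|$ is the Euclidean norm.
- It *uses $B$ bits* if it has at most $2^B$ possible reports. No shared randomness is assumed.

If an unbiased mechanism has error $V$, then the mean of the independent reports of any fixed group of $n$ users estimates their centroid with mean squared error at most $V/n$. Table I lists our notation.

TABLE I. Notations

| Notation | Description |
|---|---|
| $\sigma$ | $\sqrt d/\epsilon$ |
| $L_0$ | $\sqrt{1/4+\sigma^2}-1/2$, so that $L_0(1+L_0)=\sigma^2$ |
| $\underline L$ | $\max\{L_0,1/\epsilon\}$ |
| $\underline B$ | $\ln(d+1)+d\ln(1+\epsilon^2/d)$ |
| $\mathbf h$ | $(1/2,\dots,1/2)$ |
| $\omega_d$ | volume of the unit ball, at most $(2\pi e/d)^{d/2}$ |
| $t_+$ | $\max\{t,0\}$ |

We note that $\frac12\min\{\sigma,\sigma^2\}\le L_0\le\min\{\sigma,\sigma^2\}$.

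### B. $d_\chi$-privacy

**Definition 1** ([2]). *A mechanism $\mathcal M$ is $\epsilon d_E$-private if, for all inputs $\mathbf v,\mathbf v'$ and measurable sets $A$,*
$$\Pr[\mathcal M(\mathbf v)\in A]\le e^{\epsilon\|\mathbf v-\mathbf v'\|}\Pr[\mathcal M(\mathbf v')\in A].$$

Equivalently, there are positive densities $f_{\mathbf v}$ with respect to a common measure such that $\mathbf v\mapsto\ln f_{\mathbf v}(y)$ is $\epsilon$-Lipschitz for every $y$. To obtain them, take densities with respect to one output law for a countable dense set of inputs, discard a null set, and extend by continuity.

We use the following standard facts. Post-processing preserves privacy, the budgets of independent mechanisms add, and a $c$-Lipschitz change of the input multiplies the budget by at most $c$. The Laplace mechanism $\mathbf v+\boldsymbol\zeta$, where $\boldsymbol\zeta$ has density proportional to $e^{-\epsilon\|\boldsymbol\zeta\|}$, is $\epsilon d_E$-private. It satisfies $\mathbb E\zeta_i^2=(d+1)/\epsilon^2\le2\sigma^2$.

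## III. The Smallest Report Space with $\epsilon d_E$-privacy

### A. Lower Bounds

**Theorem 2.** *Every unbiased $\epsilon d_E$-private mechanism on $\mathcal D$ has error at least $d^2/\epsilon^2$. If it has margin $L$, then $L\ge\underline L$, that is,*
$$\epsilon^2\ge\max\Big\{\frac d{L(1+L)},\ \frac1{L^2}\Big\}.\tag{1}$$

*Proof.* We use the Cramér–Rao argument. By the theorems of Rademacher and Fubini, for almost every $\mathbf v$ the score $\mathbf s=\nabla_{\mathbf v}\ln f_{\mathbf v}(\mathbf X)$ exists almost surely, and $\|\mathbf s\|\le\epsilon$. The difference quotients of $f_{\mathbf v}$ are bounded by a constant times $f_{\mathbf v}$. Hence we may differentiate the identities $\int f_{\mathbf v}=1$ and $\mathbb EX_i=v_i$, which gives $\mathbb Es_i=0$ and $\mathbb EX_is_i=1$. Therefore
$$d=\mathbb E\langle\mathbf X-\mathbf v,\mathbf s\rangle\le\epsilon\big(\mathbb E\|\mathbf X-\mathbf v\|^2\big)^{1/2}.$$
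This proves the first claim.

If the margin is $L$, then $\mathbb E(X_i+L)(1+L-X_i)\ge0$, so $\operatorname{Var}X_i\le(v_i+L)(1+L-v_i)$. Also $1=\mathbb E(X_1+L)s_1\le\epsilon(v_1+L)$. Letting $\mathbf v\to\mathbf 0$ gives (1). □

The two existing approaches can be far from this bound.

**Proposition 3.** *1) If an unbiased $\epsilon d_E$-private mechanism has independent output coordinates for every input, then its margin is at least $\sqrt d/\epsilon$.*

*2) BPM with decay parameter $\epsilon$ and any threshold $\ell>0$, followed by the affine map that removes its bias, has margin at least $\frac1\epsilon\big(1+\frac d2\ln\frac{2d}{\pi e}\big)$.*

*Proof.* 1) The variable $\prod_i(X_i+L)$ is nonnegative and has mean $\prod_i(v_i+L)$. Comparing the inputs $(t,\dots,t)$ and $\mathbf 0$ gives $(t+L)^d\le e^{\epsilon t\sqrt d}L^d$. Take logarithms and let $t\to0$.

2) BPM has density proportional to $e^{-\epsilon\min\{\|\mathbf x-\mathbf v\|,\ell\}}$ on $[-\ell,1+\ell]^d$. It is thus a mixture of the uniform law on this box, with some weight $\beta$, and a law symmetric about $\mathbf v$. With $\Gamma=2^d/\omega_d$,
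$$\frac{1-\beta}\beta=\frac1{(1+2\ell)^d}\int_{\|\mathbf z\|\le\ell}\big(e^{\epsilon(\ell-\|\mathbf z\|)}-1\big)d\mathbf z\le\frac{\epsilon\ell e^{\epsilon\ell}}\Gamma.$$
The unbiased report is $\mathbf h+(\mathbf X-\mathbf h)/(1-\beta)$. Its margin is
$$\ell+\Big(\frac12+\ell\Big)\frac\beta{1-\beta}\ge\frac{\epsilon\ell+\Gamma e^{-\epsilon\ell}}\epsilon\ge\frac{1+\ln\Gamma}\epsilon.$$
The bound on $\omega_d$ completes the proof. □

### B. Round-and-flip mechanism

RFM rounds the record to a random vertex of the cube and then flips a random set of coordinates. To specify the size of this set, define, for real $k>0$ and $q\in(0,1)$,
$$\Phi(k,q)=k\Big(\frac1q-1\Big)^2+(d-k)(1-q)^2=(1-q)^2\big[d+k(q^{-2}-1)\big].$$
The second form shows that $\Phi$ is decreasing in $q$.

**Lemma 4.** *For each real $k>0$, the equation $\Phi(k,q)=\epsilon^2$ has a unique solution $q(k)\in(0,1)$. The function $q(\cdot)$ is increasing and concave.*

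*Proof.* The equation is equivalent to
$$k=\frac{q^2}{1-q^2}\Big(\frac{\epsilon^2}{(1-q)^2}-d\Big).$$
The right side is positive exactly when $(1-\epsilon/\sqrt d)_+<q<1$. On this interval both factors are positive, increasing and convex. So is their product, which runs from $0$ to $\infty$. Its inverse is therefore increasing and concave. □

**Definition 5** (Round-and-flip mechanism). *Let $g_k=g_0\,q(1)\cdots q(k)$ for $1\le k\le d$, where $g_0$ is chosen so that $\sum_{k=0}^d\binom dkg_k=1$. Let $S\subseteq\{1,\dots,d\}$ be a random set taking each value of size $k$ with probability $g_k$, and put $p=\Pr[1\in S]$. RFM is the mechanism in Algorithm 1.*

**Algorithm 1** RFM

**Require:** Record $\mathbf v\in\mathcal D$, public constants $g_0,\dots,g_d$ and $p$
**Ensure:** Report $\mathbf X$

1. Sample independent bits $Z_i\sim\mathrm{Bernoulli}(v_i)$;
2. Sample $k$ with probability $\binom dkg_k$, and then a uniform set $S$ of size $k$;
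3. Obtain $\mathbf Y$ from $\mathbf Z$ by flipping the bits in $S$;
4. **return** $\mathbf X$, where $X_i=(Y_i-p)/(1-2p)$.

Since $g_k$ is strictly decreasing, $p<1/2$. Once the public constants are computed, a user performs $O(d)$ operations and sends the $d$ bits of $\mathbf Y$.

### C. Privacy and Utility Analysis

*1) Privacy Analysis:* Because the rounding is independent, it is enough to check a gradient inequality at the vertices of the cube.

**Theorem 6.** *RFM is $\epsilon d_E$-private.*

*Proof.* Fix $\mathbf y\in\{0,1\}^d$ and let $F(\mathbf v)=\Pr[\mathbf Y=\mathbf y]$. This polynomial is affine in each coordinate. At a vertex $\mathbf z$ that differs from $\mathbf y$ in $k$ places, $F(\mathbf z)=g_k$. Each partial derivative there is the difference of $F$ along an edge. Hence
$$\frac{\|\nabla F(\mathbf z)\|^2}{F(\mathbf z)^2}=k\Big(\frac1{q(k)}-1\Big)^2+(d-k)\big(1-q(k+1)\big)^2,$$
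where the first term is absent if $k=0$. For $k\ge1$ this is at most $\Phi(k,q(k))=\epsilon^2$, since $q$ is increasing. For $k=0$ it is at most $\Phi(1,q(1))=\epsilon^2$.

The partial derivatives of $F$ are also affine in each coordinate. Thus $F(\mathbf v)=\mathbb EF(\mathbf Z)$ and $\nabla F(\mathbf v)=\mathbb E\nabla F(\mathbf Z)$, and so
$$\|\nabla F(\mathbf v)\|\le\mathbb E\|\nabla F(\mathbf Z)\|\le\epsilon\,\mathbb EF(\mathbf Z)=\epsilon F(\mathbf v).$$
As $\mathcal D$ is convex, $\ln F$ is $\epsilon$-Lipschitz. □

*2) Utility Analysis:* The margin of RFM obeys a bound in which the maximum in (1) is replaced by a sum.

**Theorem 7.** *RFM is unbiased, and its margin $L=p/(1-2p)$ satisfies*
$$\epsilon^2\le\frac{d-1}{L(1+L)}+\frac1{L^2}.\tag{2}$$

*Proof.* We have $\mathbb EY_i=p+(1-2p)v_i$. So $\mathbb EX_i=v_i$ and $X_i\in\{-L,1+L\}$.

Let $N=|S\setminus\{1\}|$. Given $N$, the odds that $1\in S$ are $q(N+1)$. Hence $\Pr[1\notin S\mid N]$ is a decreasing function of $N$, and its covariance with $N$ is at most zero. It follows that
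$$\mathbb E[N\mid1\notin S]\le\mathbb EN=(d-1)p.$$
Put $k=1+(d-1)p$. By Lemma 4 and Jensen's inequality,
$$\frac L{1+L}=\frac p{1-p}=\mathbb E[q(N+1)\mid1\notin S]\le q(k).$$
Since $\Phi$ is decreasing in $q$,
$$\epsilon^2\le\Phi\Big(k,\frac L{1+L}\Big)=\frac1{L^2}+(d-1)\Big(\frac p{L^2}+\frac{1-p}{(1+L)^2}\Big).$$
Substituting $p=L/(1+2L)$ turns the last bracket into $1/(L(1+L))$. □

**Corollary 8.** *Let $L^*$ be the infimum of the margins of unbiased $\epsilon d_E$-private mechanisms on $\mathcal D$, and let $\kappa=\epsilon L_0$. Then*
$$\underline L\le L^*\le L_{\rm RFM}\le\min\Big\{\frac{1+\sqrt5}2,\ 1+\kappa,\ 1+\frac1{\kappa^2}\Big\}\,\underline L.$$
*In particular, $L^*\sim L_0$ if $d\to\infty$ and $\epsilon/d\to0$, and $L^*\sim1/\epsilon$ if $\epsilon/d\to\infty$.*

*Proof.* Write $L_{\rm RFM}=r\underline L$, where $r\ge1$ by Theorem 2. For $L\ge L_0$ we have $d/(L(1+L))\le\epsilon^2L_0/L$.

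If $\kappa\ge1$, then $\underline L=L_0$, and (2) gives $r\le1+1/(r\kappa^2)$. If $\kappa\le1$, then $\underline L=1/\epsilon$, and (2) gives $r\le\kappa+1/r$. In both cases $r\le1+1/r$ and $r\le1+\min\{\kappa,\kappa^{-2}\}$.

The limits follow because $\kappa$ is within a factor 2 of $\min\{\sqrt d,d/\epsilon\}$. □

Table II evaluates the bounds of this section.

TABLE II. Margins of unbiased mechanisms

| $(d,\epsilon)$ | $(100,10)$ | $(100,50)$ | $(10^4,10^3)$ |
|---|---|---|---|
| Rescaled BPM, at least | 15.8 | 3.17 | 38.7 |
| Independent coordinates, at least | 1 | 0.2 | 0.1 |
| RFM, at most | 0.626 | 0.0465 | 0.0100 |
| Any mechanism, at least | 0.618 | 0.0385 | 0.0099 |

## IV. Optimizing Margin, Error and Bandwidth Together

RFM always reports a vertex of its box, so its error is at least $d/4$. This is far from $d^2/\epsilon^2$ when $\epsilon\gg\sqrt d$. When $\epsilon\ll\sqrt d$, it may instead send more bits than necessary. Neither loss is the price of a small margin.

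**Theorem 9.** *There is an absolute constant $C$ such that, for all $d\ge1$ and $\epsilon>0$, some unbiased $\epsilon d_E$-private mechanism on $\mathcal D$ has margin at most $C\underline L$, has error at most $Cd^2/\epsilon^2$, and uses at most $C\underline B$ bits.*

The first two bounds are optimal by Theorem 2. The third is optimal by a standard quantization argument (cf. [14]), which does not use privacy.

**Proposition 10.** *An unbiased mechanism on $\mathcal D$ with error at most $Ad^2/\epsilon^2$ uses at least $c_A\underline B$ bits, where $c_A>0$ depends only on $A$.*

*Proof.* Suppose there are $M$ reports. Their convex hull contains $\mathcal D$, so $M\ge d+1$. The balls of radius $\sigma\sqrt{Ad}$ around them cover $\mathcal D$, so $\ln M\ge\frac d2\ln\frac1{2\pi eA\sigma^2}$. This suffices when $\sigma$ is below a constant depending on $A$.

For larger $\sigma$, let $\mathbf U$ be uniform on $\{\pm1\}^d$ and use the input $\mathbf h+\mathbf U/2$. Then $\mathbb E\langle\mathbf U,\mathbf X-\mathbf h\rangle=d/2$ and $\mathbb E\|\mathbf X-\mathbf h\|^2\le d/4+Ad\sigma^2$. For any $M$ unit vectors $\mathbf e_j$, Hoeffding's inequality and a union bound give $\mathbb E\max_j\langle\mathbf U,\mathbf e_j\rangle^2\le2\ln(2M)+2$. Apply this to the possible directions of $\mathbf X-\mathbf h$. By Cauchy–Schwarz, $2\ln(2M)+2\ge d/(1+4A\sigma^2)$, which gives the claim. □

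We now prove Theorem 9. Dividing $\epsilon$ by a constant increases its three bounds by at most constant factors. It is therefore enough to achieve privacy with budget $O(\epsilon)$, and to treat the two cases $\sigma\ge1$ and $\sigma\le1/400$.

### A. Small budgets: $\sigma\ge1$

Let $m=\lceil\epsilon^2\rceil\le d$ and $b=\lceil d/m\rceil$. Put $R=8\sqrt b$ and $\eta=\epsilon/\sqrt m\le1$. Pad $\mathbf v$ with zeros and split it into blocks $\mathbf u_1,\dots,\mathbf u_m\in[0,1]^b$.

Let $\mathbf g\in\{\pm1\}^b$ have uniform, 4-wise independent entries. Such a vector can be generated from $O(\log(2b))$ random bits, using a cubic polynomial over a field of characteristic 2. For unit vectors $\mathbf e$, we have $\mathbb E\langle\mathbf g,\mathbf e\rangle^2=1$ and $\mathbb E\langle\mathbf g,\mathbf e\rangle^4\le3$. Write $[t]$ for $t$ clipped to $[-R,R]$. The next lemma adapts the truncation method of [12], [13] and adds a Lipschitz bound.

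**Lemma 11.** *There is a 2-Lipschitz map $\boldsymbol\lambda:[0,1]^b\to\mathbb R^b$ with $\mathbb E\big(\mathbf g\,[\langle\mathbf g,\boldsymbol\lambda(\mathbf u)\rangle]\big)=\mathbf u$.*

*Proof.* Let $\Delta(\boldsymbol\lambda)=\boldsymbol\lambda-\mathbb E(\mathbf g[\langle\mathbf g,\boldsymbol\lambda\rangle])$ on the ball $\|\boldsymbol\lambda\|\le2\sqrt b$. Along a segment with unit direction $\mathbf e$, this function is piecewise linear, with derivative
$$\mathbb E\big(\mathbf g\langle\mathbf g,\mathbf e\rangle\mathbf 1\{|\langle\mathbf g,\boldsymbol\lambda\rangle|>R\}\big).$$
The event has probability at most $1/16$ by Chebyshev's inequality. By Hölder's inequality, the inner product of the derivative with any unit vector is at most $\sqrt3/4<1/2$.

So $\Delta$ is $\frac12$-Lipschitz, and $\Delta(\mathbf 0)=\mathbf 0$. Thus $\boldsymbol\lambda\mapsto\mathbf u+\Delta(\boldsymbol\lambda)$ is a contraction of the ball into itself. Its fixed point satisfies the identity and is 2-Lipschitz in $\mathbf u$. □

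The user samples a single $\mathbf g$ and sends its seed. For each block, the user also sends a conditionally independent sign $\beta_j$ with mean $\eta[\langle\mathbf g,\boldsymbol\lambda(\mathbf u_j)\rangle]/(2R)$. Block $j$ of the report is $(2R/\eta)\beta_j\mathbf g$, and the padding is discarded. The report is unbiased by Lemma 11.

The mean of $\beta_j$ lies in $[-\frac12,\frac12]$ and is $\frac\eta8$-Lipschitz in $\mathbf u_j$. So its log-probabilities are $\frac\eta4$-Lipschitz. Summing over the blocks gives a budget of at most $\eta\sqrt m/4\le\epsilon$.

Every coordinate of the report has absolute value $16\sqrt{bm}/\epsilon\le16\sqrt2\,\sigma$. This bounds both the margin and the error as required. The number of bits is $m+O(\log(2b))=O(\underline B)$.

### B. Composition with a hidden time

For large budgets we correlate the coordinates through one random number that is never released. The hypothesis below has the form of the Li–Yau gradient estimate [15]. It is useful because its right side is linear in $\ln\rho$.

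**Lemma 12.** *Let $\rho(y\mid x,\tau)$ be positive probability densities, indexed by $x$ in an interval and $\tau\ge0$. Suppose that, for each $y$, the function $\rho$ is bounded, has bounded continuous first derivatives, and satisfies*
$$(\partial_x\ln\rho)^2\le J+c\,\partial_\tau\ln\rho\tag{3}$$
*for constants $J,c\ge0$. Draw $\tau$ from the exponential law with mean $a^2$, and release conditionally independent $y_i\sim\rho(\cdot\mid x_i,\tau)$ for $i=1,\dots,d$. This mechanism is $\epsilon'd_E$-private with $\epsilon'=\sqrt{dJ+c/a^2}$.*

*Proof.* Let $P=\prod_i\rho(y_i\mid x_i,\tau)$, so that the output density is $F=\mathbb E_\tau P$. By Cauchy–Schwarz and (3),
$$\|\nabla F\|^2\le F\cdot\mathbb E_\tau\big(P\|\nabla\ln P\|^2\big)\le F\,\big(dJF+c\,\mathbb E_\tau\partial_\tau P\big).$$
Integration by parts gives $\mathbb E_\tau\partial_\tau P=(F-P|_{\tau=0})/a^2\le F/a^2$. □

### C. Large budgets: $\sigma\le1/400$

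Away from the boundary we use Laplace noise. A coordinate at distance $x\ll\sigma$ from the boundary usually reports the boundary itself. With probability about $x^2/\sigma^2$, it jumps inward by about $\sigma^2/x$. This gives a mean of order $x$ and a variance of order $\sigma^2$.

*1) Construction:* Put $a=\max\{\sigma^2,1/\epsilon\}$ and $x_0=100a$. Then $a\le\sigma$, $a\le2\underline L$ and $x_0\le1/4$. For $x\in[x_0,1-x_0]$, $\tau\ge0$ and $\theta>0$, let
$$z=x^2+\tau,\qquad T=\sigma^2+z,\qquad G=\frac zT,\qquad w_\theta=\frac{z^2(\theta+\tau)}{(z+\theta)^3}.$$
Writing $D=z+\theta$, we have $w_\theta\le z^2/D^2\le1$ and $\int_0^\infty z^2D^{-2}d\theta=z$.

We define a random *label* with law $\rho=u/T$, where $u$ is given in Table III. The jump labels have a density in $\theta$, and the other two labels are atoms. Each label assigns a value to every $t\le1/2$. All values lie in $[0,\frac12]$, since $\sqrt\theta\ge a\ge\sigma^2$.

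TABLE III. Labels

| Label | Weight $u$ | Value at $t$ |
|---|---|---|
| pass | $z$ | $t_+$ |
| jump $\theta\in[a^2,\sigma^2]$ | $w_\theta/2$ | $\sigma^2/(33\sqrt\theta)$ |
| zero | $\sigma^2-\frac12\int_{a^2}^{\sigma^2}w_\theta\,d\theta$ | $0$ |

**Algorithm 2** Perturbation inside the cube

**Require:** $\mathbf x\in[x_0,1-x_0]^d$
**Ensure:** $\mathbf Y\in[0,1]^d$

1. Sample $\mathbf t=\mathbf x+\boldsymbol\zeta$ by the Laplace mechanism;
2. Sample left labels by the mechanism of Lemma 12 on input $\mathbf x$;
3. Independently, sample right labels in the same way on input $\mathbf 1-\mathbf x$;
4. If $t_i\le\frac12$, let $Y_i$ be the value of the $i$-th left label at $t_i$;
5. Otherwise, let $1-Y_i$ be the value of the $i$-th right label at $1-t_i$;
6. **return** $\mathbf Y$.

*2) Privacy Analysis:*

**Lemma 13.** *Algorithm 2 is $23\epsilon d_E$-private.*

*Proof.* We claim that every weight satisfies
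$$(\partial_x\ln u)^2\le8\,\partial_\tau\ln u+40/\sigma^2.\tag{4}$$

For the pass label, $(2x/z)^2\le4/z=4\,\partial_\tau\ln z$.

For a jump label,
$$\partial_x\ln w_\theta=\frac{4x\theta}{zD}-\frac{2x}D,\qquad\partial_\tau\ln w_\theta=\frac{2\theta}{zD}+\frac{x^2}{(\theta+\tau)D}.$$
The two terms of the first expression have opposite signs. Hence its square is at most $16\theta/(zD)+4x^2/D^2\le8\,\partial_\tau\ln w_\theta$. The same formulas give
$$|\partial_xw_\theta|\le\frac{4x}zw_\theta,\qquad\partial_\tau w_\theta\le\frac{3z}{D^2}.\tag{5}$$

For the zero label, $u\ge\sigma^2/2$ and $\int_{a^2}^{\sigma^2}w_\theta\,d\theta\le\min\{z,\sigma^2\}\le\sigma\sqrt z$. By (5), $|\partial_xu|\le2\sigma$ and $\partial_\tau u\ge-3/2$. So $(\partial_x\ln u)^2\le16/\sigma^2$ and $\partial_\tau\ln u\ge-3/\sigma^2$. This proves (4).

Next, $|\partial_x\ln T|\le1/\sigma$ and $\partial_\tau\ln T\le1/\sigma^2$. Hence
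$$(\partial_x\ln\rho)^2\le2(\partial_x\ln u)^2+2/\sigma^2\le16\,\partial_\tau\ln\rho+98/\sigma^2.$$
The boundedness conditions of Lemma 12 hold because $z\ge x_0^2$. Each family of labels therefore has budget at most $\sqrt{98d/\sigma^2+16/a^2}\le11\epsilon$. The Laplace mechanism adds $\epsilon$. □

*3) Utility Analysis:* The mean of $Y_i$ depends only on $x_i$, and we denote it by $\mu(x_i)$. The function $\mu$ is continuous by Lemma 13, and $\mu(1-x)=1-\mu(x)$ by symmetry.

**Lemma 14.** *On $[x_0,1-x_0]$, the following hold.*

1. $\mathbb E(Y_i-x_i)^2\le4\sigma^2$.
2. $\mu(x')-\mu(x)\ge(x'-x)/220$ *whenever* $x'\ge x$.
3. $\mu(x_0)\le320a$.

*Proof.* We drop the index $i$. The labels are independent of $t=x+\zeta$.

1) Condition on $t\le1/2$; the other case is symmetric. The pass label gives squared error at most $\zeta^2$. Any other label gives at most $x^2+Y^2$. The term $x^2$ contributes at most $x^2(1-G)\le\sigma^2$. The term $Y^2$ contributes at most
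$$\sigma^2\,\mathbb E_\tau\int_{a^2}^\infty\frac{w_\theta}\theta d\theta\le\sigma^2\,\mathbb E_\tau\Big[\Big(1+\frac\tau{a^2}\Big)\int_0^\infty\frac{z^2}{D^3}d\theta\Big]=\sigma^2.$$
Since $\mathbb E\zeta^2\le2\sigma^2$, the claim follows.

2) We first bound the slope of the mean jump. Two beta integrals give
$$I:=\int_0^\infty\frac{w_\theta}{\sqrt\theta}d\theta=\frac\pi8\Big(\sqrt z+\frac{3\tau}{\sqrt z}\Big)\le\frac\pi2\sqrt z,$$
and hence
$$\partial_xI=\frac\pi8\sqrt{1-\frac\tau z}\Big(1-\frac{3\tau}z\Big)\ge\frac\pi8\Big(1-\frac{4\tau}{x^2}\Big).$$
Let $\tilde I$ be the same integral over $[a^2,\sigma^2]$. By (5), the range $\theta<a^2$ contributes at most $8a/x$ to $\partial_xI$. For $\theta>\sigma^2$ we have $w_\theta\le Gz/D$, and $\int_0^\infty zD^{-1}\theta^{-1/2}d\theta=\pi\sqrt z$. So this range contributes at most $4\pi G$.

Also $|\partial_x\tilde I|\le2\pi$ by (5). Moreover $0\le\partial_xG\le2xG/z$, so $\tilde I\,\partial_xG\le\pi G$. Altogether,
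$$\partial_x\big((1-G)\tilde I\big)\ge\frac\pi8\Big(1-\frac{4\tau}{x^2}\Big)-\frac{8a}x-7\pi G.$$
The jump labels contribute $H(x)=\frac1{66}\mathbb E_\tau\big((1-G)\tilde I\big)$ to the mean value of a label. Let $\bar G(x)=\mathbb E_\tau G$. Since $x\ge100a$ and $\mathbb E\tau=a^2$,
$$H'(x)\ge\frac{0.3-22\bar G(x)}{66}=\frac1{220}-\frac{\bar G(x)}3.\tag{6}$$

Given $\zeta$, the mean of $Y$ is
$$\begin{cases}H(x)+\bar G(x)\,t_+,&t\le1/2,\\ 1-H(1-x)-\bar G(1-x)(1-t)_+,&t>1/2.\end{cases}$$
Consider this as a function of $x$. The first expression is at most $1/2$ and the second is at least $1/2$, so any jump at $t=1/2$ is upward. As $\bar G$ is increasing, the slope is at least $H'(x)+\bar G(x)\mathbf 1\{t>0\}$ in the first case. It is at least $H'(1-x)+\bar G(1-x)\mathbf 1\{t<1\}$ in the second.

The Laplace density is log-concave, so the distribution function $\Psi$ of $\zeta$ is log-concave by Prékopa's theorem. Chebyshev's inequality gives $\Psi(1/2)\ge3/4$. Hence
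$$\Pr\big[t\le0\mid t\le\tfrac12\big]=\frac{\Psi(-x)}{\Psi(\frac12-x)}\le\frac{\Psi(0)}{\Psi(\frac12)}\le\frac23.$$
Symmetrically, $\Pr[t<1\mid t>\frac12]\ge\frac13$. By (6), the slope averaged over $\zeta$ is at least $1/220$. Integrating over $[x,x']$ proves the claim.

3) At $x=x_0$ we have $\mathbb E_\tau\sqrt z\le101a$, so $H\le101a$. Since $G\le\min\{1,\sqrt z/(2\sigma)\}$ and $\mathbb Et_+\le x_0+2\sigma$, we get $\bar G\,\mathbb Et_+\le201a$. Finally, $\Pr[t>\frac12]\le\Pr[\zeta>\frac14]\le16\sigma^2\le16a$. The sum of these three quantities bounds $\mu(x_0)$. □

*4) Removing the bias:* Put $\mu_0=\mu(x_0)$. By Lemma 14, $\mu$ maps $[x_0,1-x_0]$ onto $[\mu_0,1-\mu_0]$ with a 220-Lipschitz inverse, and $1-2\mu_0\ge1/440$. Given $\mathbf v\in\mathcal D$, run Algorithm 2 on
$$x_i=\mu^{-1}\big(\mu_0+(1-2\mu_0)v_i\big).$$
Round each $Y_i$ at random, without bias, to an adjacent multiple $Y_i'$ of $1/\lceil1/\sigma\rceil$. Report $X_i=(Y_i'-\mu_0)/(1-2\mu_0)$.

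This report is exactly unbiased, and its budget is at most $220\cdot23\,\epsilon$. Since $Y_i'\in[0,1]$, the margin is $\mu_0/(1-2\mu_0)=O(a)=O(\underline L)$. Rounding adds at most $\sigma^2/4$ to the variance of each $Y_i$, so the error is $O(d\sigma^2)$. The number of bits is $O(d\log(1/\sigma))=O(\underline B)$. This completes the proof of Theorem 9. □

## V. Related work

Bounded outputs have mostly been studied for scalar queries. Liu [4] computed the bias of bounded Laplace mechanisms, and Holohan *et al.* [5] showed how to calibrate them. McGlinchey and Mason [6] proved that nonnegative post-processing of the Laplace mechanism is always biased. Under $d_\chi$-privacy [2], Koufogiannis *et al.* [3] studied the optimality of Laplace noise, whose range is unbounded. BPM [1] is the starting point of the present work. Locally private K-means algorithms that output centres, such as [7], address a different question from the quality of individual reports.

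The closest constructions round the input and then apply a private channel. Duchi *et al.* [8] do this on the cube under local differential privacy, with a channel that correlates the coordinates. Chaudhuri *et al.* [9] design unbiased scalar mechanisms of this type, including metric-private ones, and apply them coordinate by coordinate. Proposition 3 covers any such product under $\epsilon d_E$-privacy. RFM follows the same two-step pattern, and its flip distribution and margin analysis are the new parts.

Dong *et al.* [10] use the Cramér–Rao inequality for privacy lower bounds. Guo *et al.* [11] bound the Rényi privacy of a product mechanism by its Fisher information, while giving up exact unbiasedness. The term $1/(L(1+L))$ in (2) is also a Fisher information, but our guarantee is pure and the reports are unbiased. Lemma 12 takes the form of its hypothesis from Li and Yau [15]. Zou [16] obtains pure privacy by a related device, which mixes a mechanism with a smoothed copy of itself.

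Chen *et al.* [12] optimize accuracy and communication together under local differential privacy, using Kashin representations [13]. Section IV-A adapts their approach to metric privacy and bounded reports. Lower bounds on the bits needed for unbiased quantization appear in [14].

## VI. Conclusion

We determined the smallest margin of an unbiased $\epsilon d_E$-private mechanism on the cube within a factor $1.62$. It is of order $\sqrt d/\epsilon$ for $\epsilon\le\sqrt d$, of order $d/\epsilon^2$ for $\sqrt d\le\epsilon\le d$, and of order $1/\epsilon$ for $\epsilon\ge d$. We also showed that a margin of this order is compatible with error and bandwidth of optimal order. We have not determined the exact constant when $\epsilon$ is proportional to $d$. Our guarantees concern individual reports and centroids of fixed groups, and we make no claim about the partition that Lloyd's algorithm finds from the reports.
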